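# What a Prompt Pool Buys: A $k^{2/m}$ Law for Constraint-Aware Prompt Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal–dual prompt optimizers such as CAPO keep a pool of $k$ prompts and update $m$ multipliers with a constant step $\beta$. We ask how far the pool can compensate for a weak rewriter, one that closes only a fraction $\rho$ of the Lagrangian gap in each round. Under the usual rule of keeping the $k$ highest-scoring prompts, it cannot compensate at all in the worst case. We compute the error floor and the largest stable step exactly, and neither depends on $k$. We then give a different retention rule under which, for fixed $m$, the error floor is $O(\beta(1+1/(\rho k^{2/m})))$ and the stable step on curved problems is $\Omega(\min\{1,\rho k^{2/m}\})$. No retention rule improves either bound by more than a factor of order $(\log k)^{2/m}$. In this sense, an optimally managed pool multiplies the strength of the rewriter by $k^{2/m}$.

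## 1 Introduction

A prompt optimizer can improve its best prompt in every round and still make no progress. Under constraints, improvement is measured by a Lagrangian whose multipliers keep moving. A prompt discarded under today's multipliers may be needed under tomorrow's, and the rewriter then spends its effort recovering what the search once had.

A pool is the obvious protection. CAPO (Dong et al., 2026) ranks prompts by the current Lagrangian and keeps the best few. Its analysis, however, gives the pool size no positive role. It also proves convergence only for diminishing dual steps, whereas the experiments use a constant step and find the outcome sensitive to its value. This suggests a question: **how large a constant dual step can a pool of $k$ prompts support, and which prompts should it hold?**

We leave the rewriter and the dual update unchanged and vary only retention. Our contributions are:

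- **Exact limits of top-$k$ retention.** In the worst case, a pool of any size performs exactly like a pool of one (§3.2).
- **A rule that uses the pool.** Anchored retention gains a factor $k^{2/m}$ in both the rewriter's contribution to the error floor and the stable step, until each reaches the order attained by an exact rewriter. It needs no knowledge of $\rho$, $\beta$, or the curvature (§4).
- **A lower bound for every rule.** The exponent $2/m$ is optimal, even for randomized rules with unlimited computation. Gaining more than a constant factor requires a pool exponential in $m$ (§5).

## 2 Related Work

**Pools in prompt optimization.** APO keeps a beam and GEPA uses Pareto selection (Pryzant et al., 2023; Agrawal et al., 2025). Recent analyses treat an embedding-based net of candidates (Ren et al., 2026), archive contraction (Zhang et al., 2026), and beam width (Acharya et al., 2026). These concern a fixed objective, for which keeping the best candidate preserves progress. Here the selected prompts move the objective.

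**Inexact dual methods.** With one retained prompt, our loop is a warm-started inexact Uzawa method. For linear saddle-point systems, sufficient conditions of the form in Theorem 1 go back to Bramble et al. (1997) and Bacuta (2006); see also Hu and Zou (2006). We do not claim that formula as new. Our point is that it remains exact for every pool size. Bundle methods and gradient methods with memory store affine minorants, as a pool does, but use them to compute a different dual step (Kiwiel, 1983; Nesterov and Florea, 2022; Díaz and Grimmer, 2023). We know of no earlier trade-off between memory and step size over all retention rules.

**Geometric and combinatorial tools.** Our anchors use Dudley's (1974) approximation of convex bodies, which also underlies geometric coresets (Agarwal et al., 2004) and is the origin of the exponent $2/m$. Applied to the whole multiplier box, it leaves an error that shrinks neither with $\beta$ nor as the run converges. We localize it with determinant-doubling exchanges, as used for barycentric spanners (Awerbuch and Kleinberg, 2008). Keeping the support of an optimal mixture follows the Nash memory of Ficici and Pollack (2003). The lower bound adapts Miller's (2012) weight method for avoiding forbidden words.

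## 3 Retention under Moving Multipliers

### 3.1 Problem Formulation

An instance is a set of prompts with a bounded reward $R(p)$ and residuals $g(p)=C(p)-\tau\in\mathbb R^m$ satisfying $\|g(p)\|\le G$. For $\lambda\in\Lambda=[0,\lambda_{\max}]^m$, define
$$J(p,\lambda)=R(p)-\lambda\cdot g(p),\qquad d(\lambda)=\sup_pJ(p,\lambda),\qquad V^\star=\min_\Lambda d.$$
We call the affine function $J(p,\cdot)$ the *score* of $p$. By the minimax theorem, $V^\star$ is the optimal value of $R-\lambda_{\max}\|g_+\|_1$ over mixtures of prompts.

The search starts from a single seed prompt and some $\lambda_1\in\Lambda$. Round $t$ has three steps:

1. The rewriter adds finitely many children to the pool $P_t$, giving $M_t$.
2. A maximizer $p_t$ of $J(\cdot,\lambda_t)$ on $M_t$ determines $\lambda_{t+1}=\Pi_\Lambda(\lambda_t+\beta g(p_t))$.
3. A *retention rule* chooses a nonempty $P_{t+1}\subseteq M_t$ of size at most $k$. It may use randomness and the whole history.

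This is the CAPO loop with exact evaluation, with the dual update driven by the best prompt as in its reported configuration. Write
$$\Delta_t=d(\lambda_t)-\max_{p\in P_t}J(p,\lambda_t),\qquad \varepsilon_t=d(\lambda_t)-J(p_t,\lambda_t).$$
The rewriter has *strength* $\rho\in(0,1)$ if
$$\mathbb E[\varepsilon_t\mid\mathcal F_t]\le(1-\rho)\Delta_t,\tag{1}$$
where $\mathcal F_t$ is the history before round $t$. This is the pool recursion of Dong et al. with zero additive errors, and with the probability of selecting the best parent absorbed into $\rho$.

The *limiting error* is the primal part of their averaged duality gap:
$$\mathcal E=\limsup_{T\to\infty}\Big[V^\star-\min_{\lambda\in\Lambda}\frac1T\sum_{t\le T}J(p_t,\lambda)\Big]\ge0.$$

An instance is *$L$-curved* if every $\lambda\in\Lambda$ has a best response whose residual $g^\lambda$ satisfies
$$d(\lambda)-J(p,\lambda)\ge\|g(p)-g^\lambda\|^2/(2L)\quad\text{for all }p.\tag{2}$$
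The $\mu$-strongly concave surrogate of Dong et al. is $L$-curved with $L=\mathrm{Lip}(g)^2/\mu$.

We attach two numbers to a retention rule, each a worst case over initial states and rewriters of strength $\rho$.

- The **error floor** $\mathcal E^\star$ is the least almost-sure bound on $\mathcal E$ over instances with residual bound $G$. Statements about it assume $\beta G\le\lambda_{\max}$.
- The **stable step** $\beta^\star$ is the supremum of those $\beta_0$ for which $\mathcal E=0$ almost surely on all $L$-curved instances whenever $\beta<\beta_0$.

### 3.2 Limits of Top-$k$ Retention

Top-$k$ retention keeps the $k$ best prompts of $M_t$ under $J(\cdot,\lambda_t)$, including $p_t$.

**Theorem 1 (Top-$k$ retention).** *For all $k,m\ge1$,*
$$\mathcal E^\star=\beta G^2\Big(\frac1\rho-\frac12\Big),\qquad \beta^\star=\frac2L\cdot\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}.$$

For a weak rewriter, $\beta^\star\approx\rho/(2L)$. In the worst case, the multiplier alternates between two values, each favoring its own specialist prompt. Paraphrases of a mediocre seed always rank just above the specialist that is out of favor. They therefore occupy $k-1$ places forever, and each specialist is discarded just before it is needed.

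## 4 Anchored Retention

For $k<30m^2$, use top-$k$ retention. Otherwise, keep the three groups of prompts described below.

### 4.1 Stored Mixtures

Scores lie in a space of dimension $m+1$. By Carathéodory's theorem, the score of any mixture of available prompts is the score of a mixture of at most $m+2$ of them. To *store* a mixture is to retain these prompts. A running mean can be stored by repeating this reduction after each new term.

Let $V(P)=\min_\Lambda\max_{p\in P}J(p,\cdot)$. In each round, store a mixture of $M_t$ whose minimum score on $\Lambda$ is $V(M_t)$. The minimax theorem provides one. Then
$$V(P_{t+1})=V(M_t)\ge V(P_t).\tag{3}$$

### 4.2 Adaptive Coordinates

Divide time into *epochs* of lengths $1,2,3,\dots$, and write $\langle\cdot\rangle$ for an average over an epoch. Consecutive epochs are grouped into *trials*. Each trial takes its scale $\sigma$ from a fixed sequence in which every integer power of two occurs infinitely often.

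At the start of a trial, let $W$ be the value $V$ of the current pool, and set
$$\ell_p=(J(p,\cdot)-W)/\sigma,\qquad\psi(\lambda)=\lambda/\lambda_{\max}.$$
The *chart* $\psi=(\psi_1,\dots,\psi_m)$ will remain an invertible affine map. We can therefore write $\ell_p=\alpha_p+c_p\cdot\psi$ uniquely.

During an epoch, for each $i$, split the rounds into two parts according to whether $c_{p_t,i}\ge0$. Store the running mean of the selected prompts on each nonempty part. At the end of the epoch:

- If $\langle|c_{p_t,i}|\rangle>4$ for some $i$, take one such $i$ and a part $S$ with $|\langle\mathbf 1_Sc_{p_t,i}\rangle|>2$. From the next epoch on, replace $\psi_i$ by $\langle\mathbf 1_S\ell_{p_t}\rangle$. Keep the means of both parts stored while this $\psi_i$ is in use.
- Otherwise, end the trial.

All stored mixtures together occupy at most $(4m+1)(m+2)\le15m^2$ places.

### 4.3 Anchors

Let $r=7\sqrt m$ and $\eta=32k^{-1/m}$. On the sphere of radius $2r$ in $\mathbb R^{m+1}$, fix a set $Z$ of at most $k/2$ *anchors* such that every point of the sphere is within $2r\eta$ of one. Define
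$$\phi_p(y,y_0)=\frac{\alpha_p+c_p\cdot y-y_0}{\sqrt{1+\|c_p\|^2}},$$
the signed distance from $(y,y_0)$ to the graph of $\ell_p$ in the current chart. In each round, for each $z\in Z$, retain a prompt of $M_t$ maximizing $\phi_p(z)$.

## 5 The Value of a Pool

**Theorem 2 (The $k^{2/m}$ law).** *Let*
$$\Gamma_-=m^{-3/2}k^{2/m},\qquad\Gamma_+=m\,(k\log(ek))^{2/m}.$$
*There are absolute constants $c,C>0$ such that the following hold for all $k,m\ge1$ and $\rho\in(0,1)$.*

***(A) Achievability.** Anchored retention satisfies*
$$\mathcal E^\star\le C\beta G^2\Big(1+\frac1{\rho\Gamma_-}\Big),\qquad\beta^\star\ge\frac cL\min\{1,\rho\Gamma_-\}.$$

***(B) Optimality.** Every retention rule satisfies*
$$\mathcal E^\star\ge c\beta G^2\Big(1+\frac1{\rho\Gamma_+}\Big),\qquad\beta^\star\le\frac CL\min\{1,\rho\Gamma_+\}.$$
*This holds even for deterministic rewriters that produce one child per round. If $k+2\le e^{m/8}$, then $\Gamma_+$ can be replaced by $1$.*

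Thus, for fixed $m$ and $\rho\le\beta L<c$, the smallest pool that stabilizes the step $\beta$ has size of order $(\beta L/\rho)^{m/2}$, up to one logarithmic factor. With three constraints, as in CAPO's agent experiments, the gain from the pool is $k^{2/3}$.

The floor in (A) needs no convexity or continuous surrogate. The instability in (B) occurs on a concave quadratic problem with linear constraints, under the gradient-alignment assumptions of Dong et al. (Remark 6).

For (A), the chart finds a region where the multiplier spends half of its time and where typical scores vary by $O(\beta G^2)$. The anchors approximate the pool on this region to relative error $O(k^{-2/m})$. Larger improvements cannot all be forgotten, so they cannot continue indefinitely. For (B), the rewriter makes the dual update simulate a shift register and steers it away from every state that the pool remembers. Appendix A gives the proofs.

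## 6 Limitations

The two sides of Theorem 2 differ by a factor $m^{5/2}(\log(ek))^{2/m}$. The guarantees are asymptotic and worst-case, the constants are large, and we report no experiments. We assume exact evaluation. We also hold $\rho$ fixed as $k$ grows, which in CAPO means continuing to favor the best parent. Finally, stability at a larger step does not by itself imply faster convergence than at a small one.

## 7 Conclusion

Under moving multipliers, the benefit of a pool depends on the retention rule. Ranking by the current Lagrangian gives no worst-case benefit at any size. Retaining prompts that cover the range of multipliers visited gives a factor $k^{2/m}$, and no rule has a better exponent.

## References

- Acharya, A., et al. (2026). SPLICE: Structured prompt local iterative combinatorial evolution. arXiv:2611.18883.
- Agarwal, P., Har-Peled, S., Varadarajan, K. (2004). Approximating extent measures of points. *J. ACM* 51.
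- Agrawal, L., et al. (2025). GEPA: Reflective prompt evolution can outperform reinforcement learning. arXiv:2507.19457.
- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Bacuta, C. (2006). A unified approach for Uzawa algorithms. *SIAM J. Numer. Anal.* 44.
- Bramble, J., Pasciak, J., Vassilev, A. (1997). Analysis of the inexact Uzawa algorithm for saddle point problems. *SIAM J. Numer. Anal.* 34.
- Díaz, M., Grimmer, B. (2023). Optimal convergence rates for the proximal bundle method. *SIAM J. Optim.* 33.
- Dong, V. Y., Pryzant, R., Liu, Y., Jiao, J. (2026). CAPO: Constraint-aware prompt optimization for LLM agents. arXiv:2608.16068.
- Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Ficici, S., Pollack, J. (2003). A game-theoretic memory mechanism for coevolution. *GECCO*.
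- Hu, Q., Zou, J. (2006). Nonlinear inexact Uzawa algorithms for linear and nonlinear saddle-point problems. *SIAM J. Optim.* 16.
- Kiwiel, K. (1983). An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.* 27.
- Miller, J. (2012). Two notes on subshifts. *Proc. Amer. Math. Soc.* 140.
- Nesterov, Y., Florea, M. (2022). Gradient methods with memory. *Optim. Methods Softw.* 37.
- Pryzant, R., et al. (2023). Automatic prompt optimization with "gradient descent" and beam search. arXiv:2305.03495.
- Ren, X., Nie, A., Xie, T., Cheng, C.-A. (2026). POLCA: Stochastic generative optimization with LLM. arXiv:2603.14769.
- Zhang, Y., Lu, H., Zhong, W., Ma, P. (2026). K2P: Label-free knowledge to prompt distillation. arXiv:2609.38898.

## Appendix A: Analysis of Retention Rules

### A.1 Setup and Standard Estimates

Write $g_t=g(p_t)$ and $v_t=J(p_t,\lambda_t)$. Let $I_t=\Delta_t-\varepsilon_t\ge0$ be the improvement in round $t$, so that (1) reads $\mathbb E[I_t\mid\mathcal F_t]\ge\rho\Delta_t$. Put
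$$u_t=(\lambda_{t+1}-\lambda_t)/\beta,\qquad a_t=g_t\cdot u_t,\qquad q_t=a_t-\tfrac12\|u_t\|^2.$$
Projection gives $(g_t-u_t)\cdot(\lambda-\lambda_{t+1})\le0$ for all $\lambda\in\Lambda$. Taking $\lambda=\lambda_t$ yields $\|u_t\|^2\le a_t\le G^2$, and $0\le q_t\le G^2/2$. For general $\lambda\in\Lambda$,
$$v_t-J(p_t,\lambda)=\beta a_t+g_t\cdot(\lambda-\lambda_{t+1})\le\beta q_t+\frac{\|\lambda_t-\lambda\|^2-\|\lambda_{t+1}-\lambda\|^2}{2\beta}.\tag{4}$$

We use the epochs of §4.2 for every rule, and $o(1)$ refers to late epochs. Increments of a bounded sequence have epoch average $o(1)$. The unfinished epoch at time $T$ has $O(\sqrt T)$ rounds, so summing (4) gives
$$\mathcal E\le\limsup\,\langle V^\star-v_t+\beta q_t\rangle.\tag{5}$$

If $\chi_t\in\{0,1\}$ is $\mathcal F_t$-measurable, then $\chi_t(I_t-\mathbb E[I_t\mid\mathcal F_t])$ is a bounded martingale difference. Azuma's inequality and the Borel–Cantelli lemma give, almost surely,
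$$\langle\chi_tI_t\rangle\ge\rho\langle\chi_t\Delta_t\rangle-o(1).\tag{6}$$

**The quadratic instance.** Fix $\lambda^\circ\in\Lambda$. Prompts are pairs $(\theta,\zeta)$ in a sufficiently large ball of $\mathbb R^m\times\mathbb R^2$, with residual $\theta$ and score
$$J=-(\|\theta\|^2+\|\zeta\|^2)/(2L)-\theta\cdot(\lambda-\lambda^\circ).$$
Then $d(\lambda)=\frac L2\|\lambda-\lambda^\circ\|^2$, $V^\star=0$, and
$$d-J=\big(\|\theta+L(\lambda-\lambda^\circ)\|^2+\|\zeta\|^2\big)/(2L),$$
so the instance is $L$-curved. By choosing $\|\zeta\|$, we can realize as scores any finitely many affine functions $f$ satisfying
$$f(\lambda^\circ)\le-\|\nabla f\|^2/(2L).\tag{7}$$

### A.2 Proof of Theorem 1

Let $b=\beta L$ and $\delta=\sqrt{1-\rho}$.

**Guarantees.** Since $p_t$ is retained,
$$\Delta_{t+1}\le\varepsilon_t+\beta a_t+d(\lambda_{t+1})-d(\lambda_t).$$
Thus $\langle I_t\rangle\le\beta\langle a_t\rangle+o(1)$, and (6) gives
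$$\langle\varepsilon_t\rangle\le\tfrac{1-\rho}\rho\,\beta\langle a_t\rangle+o(1).\tag{8}$$
As $V^\star-v_t\le\varepsilon_t$, inequality (5) yields $\mathcal E\le\beta G^2(1/\rho-1/2)$.

On a curved instance, (2) gives
$$J(p,\lambda')\le d(\lambda)-\|g(p)-g^\lambda\|^2/(2L)-g(p)\cdot(\lambda'-\lambda).$$
Maximizing the right side over $g(p)\in\mathbb R^m$ shows that $d(\lambda')\le d(\lambda)-g^\lambda\cdot(\lambda'-\lambda)+\frac L2\|\lambda'-\lambda\|^2$. Since $\|g_t-g^{\lambda_t}\|^2\le2L\varepsilon_t$ and $\|u_t\|^2\le a_t$,
$$\frac{d(\lambda_{t+1})-d(\lambda_t)}\beta\le-\Big(1-\frac b2\Big)a_t+\sqrt{2L\varepsilon_ta_t}.$$
Average this, then apply Cauchy–Schwarz and (8):
$$\Big(1-\frac b2\Big)\langle a_t\rangle\le\sqrt{\frac{2b\delta^2}{1-\delta^2}}\,\langle a_t\rangle+o(1).$$
The left coefficient is the larger one exactly when $2-b>\delta(2+b)$, that is, when $b<2(1-\delta)/(1+\delta)$. In that case $\langle a_t\rangle\to0$, and (5) and (8) give $\mathcal E=0$.

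**A two-cycle.** Take $0<2h\le\lambda_{\max}$. Let $x$ be the first coordinate of $\lambda$ minus $h$, and keep the other coordinates at zero. Put $s=2h^2/\beta$. Two prompts $p_\pm$ have scores $\pm2hx/\beta$. The seed and its paraphrases have constant score $-s+\xi$, where $0<\xi<s$.

Start at $x=h$. At $x=\pm h$ the rewriter returns $p_\pm$, and in the first round it also returns $k-1$ paraphrases. The returned specialist scores $s$, is selected, and moves $x$ to $\mp h$. There it scores $-s$, ranks last, and is discarded. Hence $I_t\ge2s-\xi$ in every round, while the average selected score tends to the zero function.

For the floor, take $h=\beta G/2$, so that $s=\beta G^2/2$. Add a prompt, never returned, with constant score $s+\frac{1-\rho}\rho(2s-\xi)$. Then (1) holds, and both $V^\star$ and $\mathcal E$ equal this constant. Let $\xi\to0$.

For the stable step, use the quadratic instance with $\lambda^\circ=(h,0,\dots,0)$. Lower the scores of $p_\pm$, the seed, and the paraphrases by $s/b$, so that (7) holds. Then
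$$\varepsilon_t=\frac{s(2-b)^2}{4b},\qquad\Delta_t\ge\frac{s(2+b)^2}{4b}-\xi,\qquad\mathcal E=\frac sb>0.$$
If $2(1-\delta)/(1+\delta)<b\le2$, then (1) holds for small $\xi$. ∎

### A.3 Proof of Theorem 2(A)

If $k<30m^2$, then $\Gamma_-\le900$. Theorem 1 then suffices, since it gives $\mathcal E^\star\le\beta G^2/\rho$ and $L\beta^\star\ge\rho/2$. Assume $k\ge30m^2$.

**Lemma 3 (The rule is well defined).** *The anchors exist and every trial ends. For a fixed instance and scale, $\alpha_p$ and $c_p$ are bounded uniformly over prompts, trials, and charts.*

*Proof.* If $\eta\ge2$, one anchor suffices. Otherwise take a maximal $\eta$-separated subset of the unit sphere and rescale it. Before rescaling, the balls of radius $\eta/2$ about its points are disjoint and lie between radii $1-\eta/2$ and $1+\eta/2$. Comparing volumes bounds their number by
$$2(m+1)(1+2/\eta)^m\le(16/\eta)^m\le k/2.$$

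Next,
$$\langle\mathbf 1_S\ell_{p_t}\rangle=\text{const}+\sum_j\langle\mathbf 1_Sc_{p_t,j}\rangle\psi_j,$$
so each exchange multiplies $|\det\nabla\psi|$ by more than $2$. The determinant starts at $\lambda_{\max}^{-m}$, and every row of $\nabla\psi$ has norm at most $\max\{1/\lambda_{\max},G/\sigma\}$. Hadamard's inequality therefore bounds the number of exchanges. The same facts bound $(\nabla\psi)^{-1}$. Since scores and $\psi(0)$ are bounded, the last claim follows. ∎

By (3), we may define
$$\omega=V^\star-\lim_tV(P_t)\ge0,\qquad Q=\limsup\langle q_t\rangle,\qquad A=4+140\,m^{3/2}\eta^2/\rho.$$

**Lemma 4 (Limiting pool value).** *Almost surely, $\omega\le2A\beta Q$.*

*Proof.* Let $f_t=\max_{p\in P_t}\ell_p(\lambda_t)$, normalized as in the current trial. By (3), $f_t\ge0$. Call round $t$ *low* if $f_t\le4$, and let $\chi_t$ indicate this $\mathcal F_t$-measurable event. Fix a sample path on which (6) holds, and a scale $\sigma>\beta Q$.

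In every sufficiently late trial of scale $\sigma$, we have $\lim_tV(P_t)\le W+\sigma$. By (4), each epoch of such a trial also satisfies
$$\langle\ell_{p_t}(\lambda)\rangle\ge\langle\ell_{p_t}(\lambda_t)\rangle-1\ge\langle f_t\rangle-1\ge-1\qquad(\lambda\in\Lambda).\tag{9}$$
We consider only these trials.

*Step 1: at least half of the rounds of each epoch are low.* Because running means are stored, $\langle\ell_{p_t}\rangle$ is the normalized score of a mixture of prompts available in the epoch's last round. By (3), its minimum over $\Lambda$ is at most $1$. Then (9) gives $\langle f_t\rangle\le2$, and Markov's inequality applies.

*Step 2: in a low round, $X_t=(\psi(\lambda_t),f_t)$ has norm at most $r$.* An initial chart coordinate takes values in $[0,1]$. Any other has the form $\psi_i=\gamma\ell'$. Here $\gamma\in[0,1]$, the functions $\ell'$ and $\ell''$ are the two stored means, and $\gamma\ell'+(1-\gamma)\ell''$ is the mean over an earlier epoch of the trial. (If the second part was empty, then $\gamma=1$ and its term is omitted.)

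Both means are mixtures of $P_t$, so both are at most $4$ at $\lambda_t$. Thus $\psi_i(\lambda_t)\le4$, and (9) gives $\psi_i(\lambda_t)\ge-1-4$. Therefore $\|X_t\|^2\le25m+16\le r^2$.

*Step 3: anchors record large improvements.* Within an epoch, let $D_t(z)=\max_{p\in P_t}\phi_p(z)$. Retention ensures that $D_{t+1}(z)\ge\max\{D_t(z),\phi_{p_t}(z)\}$.

Each $\phi_p$ is affine with a unit gradient. In a low round, let $n=\nabla\phi_{p_t}$. By Step 2, the ray from $X_t$ in direction $n$ meets the anchor sphere at $X_t+sn$ for some $s\ge r$. Choose $z\in Z$ within $2r\eta$ of this point, and put $y=z-X_t$. Then
$$4r^2\eta^2\ge\|y-sn\|^2\ge2s(\|y\|-n\cdot y),\qquad\text{so}\qquad\|y\|-n\cdot y\le2r\eta^2.$$
Every $p\in P_t$ has $\phi_p(X_t)\le0$, so $D_t(z)\le\|y\|$. Also $D_{t+1}(z)\ge\phi_{p_t}(X_t)+n\cdot y$. Hence
$$\frac{I_t}{\sigma\sqrt{1+\|c_{p_t}\|^2}}=\phi_{p_t}(X_t)\le2r\eta^2+\sum_{z\in Z}\big(D_{t+1}(z)-D_t(z)\big).\tag{10}$$

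*Step 4: the last epoch of the trial.* No exchange follows this epoch, so $\langle\sqrt{1+\|c_{p_t}\|^2}\rangle\le1+4m\le5m$. The last sum in (10) is nonnegative in every round and telescopes over the epoch. By Lemma 3, both its total and $\|c_{p_t}\|$ are bounded independently of the epoch. Multiplying (10) by its denominator and averaging gives
$$\langle\chi_tI_t\rangle\le70\,m^{3/2}\eta^2\sigma+o(1).$$
In a low round, $\Delta_t\ge V^\star-W-4\sigma\ge\omega-4\sigma$. If $\omega>4\sigma$, then Step 1 and (6) give
$$\langle\chi_tI_t\rangle\ge\tfrac\rho2(\omega-4\sigma)-o(1).$$
There are infinitely many trials of scale $\sigma$, so $\omega\le A\sigma$ in either case. Finally, choose $\sigma\in(\beta Q,2\beta Q]$, or let $\sigma\to0$ if $Q=0$. ∎

**Error floor.** Since $v_t\ge V(P_t)$, inequality (5) gives $\mathcal E\le\omega+\beta Q$. As $Q\le G^2/2$, we obtain $\mathcal E\le(A+\frac12)\beta G^2$. This proves the bound, because $A=O(1+1/(\rho\Gamma_-))$.

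**Stable step.** On a curved instance, let $\lambda^\star$ minimize $d$ and put $g^\star=g^{\lambda^\star}$. By (2),
$$q_t\le\tfrac12\|g_t-g^\star\|^2+g^\star\cdot u_t\le L\big(V^\star-J(p_t,\lambda^\star)\big)+g^\star\cdot u_t.$$
The last term telescopes. Averaging and using (4) and Lemma 4 gives
$$Q\le L(\omega+\beta Q)\le(2A+1)\beta L\,Q.$$
If $\beta L<1/(2A+1)$, then $Q=0$, and so $\omega=0$ and $\mathcal E=0$. ∎

### A.4 Proof of Theorem 2(B)

Consider the following game on words of length $n$ over an alphabet $\mathcal A$. A walker moves by deleting the first letter of its word $w$ and appending a letter of its choice. An opponent holds a set $B$ of words, initially empty. After the move from $w$, the opponent replaces $B$ by any subset of $B\cup\{w\}$ of size at most $k$.

**Lemma 5 (Avoiding a bounded memory).** *If $|\mathcal A|^n\ge en(k+n)$, the walker can choose its starting word and its moves so that its current word is never in $B$.*

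*Proof.* Let $w_0=w,w_1,\dots$ be the walk that appends independent uniform letters. With $\gamma=1+1/n$, define
$$\pi_j(w,B)=\Pr(w_j\in B)+\sum_{i<j}\Pr(w_j=w_i),\qquad\Psi(w,B)=\sum_{j=0}^{n-1}\gamma^j\pi_j(w,B).$$
The potential $\Psi$ is monotone in $B$, and $\Psi<1$ implies $w\notin B$. We maintain $\Psi<1$.

For $i<j$, the event $w_j=w_i$ requires each letter of $w_j$ to copy an earlier letter. It has probability $|\mathcal A|^{-n}$ if all letters of $w_j$ were drawn at random. For a uniform starting word, this gives $\mathbb E\Psi(w,\emptyset)\le en^2|\mathcal A|^{-n}<1$, so a suitable start exists. For any fixed $w$, it gives $\pi_n(w,B)\le(k+n)|\mathcal A|^{-n}\le1/(en)$.

Averaging over the next letter gives $\mathbb E\pi_j(w_1,B\cup\{w\})\le\pi_{j+1}(w,B)$. Thus, if $\Psi(w,B)<1$,
$$\mathbb E\Psi(w_1,B\cup\{w\})\le\gamma^{-1}\big(\Psi(w,B)+\gamma^n\pi_n(w,B)\big)<\gamma^{-1}(1+1/n)=1.$$
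Some letter therefore preserves $\Psi<1$, whatever the opponent keeps. ∎

**A shift register on the line.** Let $N=2^n$. The *lower positions* are $w\in\{0,\dots,N-1\}$. The *upper positions* are $N+2j$ for $0\le j<2N$. All lie in $[0,5N]$. We allow two kinds of move, and call start minus end the *displacement* $s$.

- From $w$, choose a bit $i$ and move to the upper position with $j=2N-1-2w-i$. Here $s=5w+2i+2-5N<0$.
- From $N+2j$, move to the lower position $j\bmod N$. Here $s=N+j+N\mathbf 1_{j\ge N}>0$.

Two moves turn the binary digits $(w^{1},\dots,w^{n})$ of $w$, most significant first, into the complement of $(w^{2},\dots,w^{n},i)$. After we relabel by flipping every second digit, this is a move of the walker. An upper position determines the lower position preceding it.

Every displacement at a position exceeds every displacement at a smaller position by at least $1$. Let $F$ be piecewise linear, with slope between neighboring positions equal to $\frac12$ plus the largest displacement at the left one. If $s$ is a displacement at $x$, all slopes to the right of $x$ are at least $s+\frac12$, and all slopes to its left are at most $s-\frac12$. Therefore
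$$F(y)\ge F(x)+s(y-x)+\tfrac12\qquad\text{for every position }y\ne x.\tag{11}$$
All slopes and displacements have absolute value at most $5N$. We normalize $F$ so that $-25N^2\le F\le0$ on the positions.

**The prompts.** Run $m$ copies in parallel, all at lower positions or all at upper positions, and represent the position vector $x$ by $\lambda=hx$. Fix $H>0$. To each joint move from $x$ with displacement vector $s$, assign a prompt $p$ with score
$$J(p,hy)=-H+\frac{h^2}\beta\Big(\sum_{i=1}^mF(x_i)+s\cdot(y-x)\Big).$$
Its residual is $-hs/\beta$, which has norm at most $G_0=5N\sqrt m\,h/\beta$. If $\beta G_0\le\lambda_{\max}$, selecting this prompt at $hx$ makes the dual update perform exactly this move.

At $hx$, the prompt's score lies in $[-H-\beta G_0^2,-H]$. By (11), it exceeds the score there of any prompt whose move starts at $x'\ne x$, by at least $h^2/(2\beta)$ for each coordinate in which $x$ and $x'$ differ. In particular, all these prompts score at most $-H$ at every position vector. We give the seed a sufficiently low constant score.

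**The rewriter.** Take $\mathcal A=\{0,1\}^m$ and the least $n$ with $2^{nm}\ge en(k+n)$. If $n\ge2$, the failure of this inequality at $n-1$ gives $n=O(\log(ek))$, and then $2^{(n-1)m}=O(k\log(ek))$. Hence, for every value of $n$, the quantity $\Gamma:=mN^2$ is $O(\Gamma_+)$.

Group the rounds in pairs. Label both prompts produced in a pair by the lower position vector at which the pair starts. The labels present in the pool evolve as the opponent's set $B$. The rewriter follows Lemma 5 and returns the prompt of the chosen move.

At the start of a pair, no pool member has the current label. So in the first round, no pool member's move starts at the current position. The same holds in the second round, because the upper position determines the label and the prompt just produced starts at a lower position. Each child is therefore selected, and
$$I_t\ge\frac{h^2}{2\beta}=\frac{\beta G_0^2}{50\,\Gamma}.\tag{12}$$

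If $k+2\le e^{m/8}$, take $n=1$ instead. Greedy selection and Hoeffding's inequality give at least $e^{m/8}$ words in $\{0,1\}^m$ at mutual Hamming distance at least $m/4$. Start at one of them, and always move to one that is neither current nor in $B$. Every pool member's move then starts at a vector differing from the current one in at least $m/4$ coordinates. So $I_t\ge\beta G_0^2/(50\Gamma)$ holds with $\Gamma=16$.

It remains to verify (1), which for a deterministic rewriter is $\rho\varepsilon_t\le(1-\rho)I_t$.

**Error floor.** Choose $h$ so that $G_0=G$. Add a prompt of constant score $0$ that is never returned. Then $V^\star=0$ and $\varepsilon_t\le H+\beta G^2$. By (12), we may take
$$H=\beta G^2\Big(\frac{1-\rho}{50\,\Gamma\rho}-1\Big)$$
whenever this is positive. All selected prompts score at most $-H$ at $\lambda=0$, so $\mathcal E\ge H$.

Every rule also has $\mathcal E^\star\ge\beta G^2/2$. To see this, use the two-cycle of A.2 without paraphrases, and give the unreturned prompt constant score $s=\beta G^2/2$, so that $\varepsilon_t=0$. The two bounds together give
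$$\mathcal E^\star\ge\frac{\beta G^2}7\Big(1+\frac1{50\,\Gamma\rho}\Big).$$

**Stable step.** Let $b=\beta L\le2$ and take $h$ small. Use the quadratic instance with $\lambda^\circ=h(1,\dots,1)$ and $H=5G_0^2/L$. All our scores are at most $-H$ at $\lambda^\circ$, so (7) holds and $\mathcal E\ge H>0$. Since $\|\lambda_t-\lambda^\circ\|\le\beta G_0$,
$$\varepsilon_t\le\tfrac L2\beta^2G_0^2+\beta G_0^2+H\le9G_0^2/L.$$
By (12), condition (1) holds when $b\ge450\,\Gamma\rho/(1-\rho)$.

At $b=2$, the quadratic two-cycle of A.2 without paraphrases has $\varepsilon_t=0$ and $\mathcal E>0$ under every rule. Therefore
$$L\beta^\star\le\min\Big\{2,\frac{450\,\Gamma\rho}{1-\rho}\Big\}\le900\min\{1,\rho\Gamma\}.\qquad∎$$

**Remark 6 (Gradient-aligned rewrites).** The quadratic shift-register example can be made to satisfy Assumptions B1–B2 of Dong et al. Regard the best pool member as the parent. The displacement of a prompt from the best response is $(\theta+L(\lambda_t-\lambda^\circ),\zeta)$. For both parent and child, the first block has norm at most $3G_0$, while $\|\zeta\|^2\ge2LH-G_0^2=9G_0^2$. Rotating the child's $\zeta$ therefore makes the two displacements orthogonal without changing any score. The rewrite $U$, equal to child minus parent, then satisfies
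$$\nabla J\cdot U=L\|\nabla J\|^2,\qquad\|U\|^2\le(2-\rho)L^2\|\nabla J\|^2,$$
with the gradient taken at the parent. These are B1–B2 with zero additive errors and contraction parameter $\rho$.
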